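\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\fetch}{\texttt{FetchSGD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{FetchSGD as Delayed SGD:\\
A Short Convergence Proof with Sliding Window Heavy Hitters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem on \fetch{} (Rothchild et al., 2020, Theorem~2) gives an
$O(T^{-1/3})$ rate when short sums of consecutive gradients have heavy
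coordinates. Most of its proof is spent controlling the noise that the
algorithm discards. We show that this work can be skipped: \fetch{} is SGD on
the signal alone, with a bounded delay. The resulting proof needs one descent
inequality and one triangle inequality, treats all window lengths at once, and
gives the rate $O(T^{-1/2})$ for a tuned step size. The printed theorem needs
two repairs, to its noise hypothesis and to its constants for short runs, and we
justify both by counterexamples. We also construct a Count Sketch decoder with
the properties that the original proof takes for granted, at the price of a
factor-two margin between signal and noise.
\end{abstract}

\section{Introduction}

Clients in federated learning have little bandwidth and may take part in
training only once. \fetch{} \citep{rothchild} accommodates both limits by
having clients upload linear sketches of their gradients. The aggregator adds
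sketches across clients and rounds, and updates the coordinates that stand out
in the sum.

The main guarantee for this method, Theorem~2 of \citet{rothchild}, concerns an
$L$-smooth objective $f$ with initial gap $F$ and stochastic gradients of norm
at most $G$. Each gradient is assumed to consist of mean-zero noise and of
signal that is $\tau$-heavy in a sum of at most $I$ consecutive gradients. With
step size $\eta=1/(G\sqrt L\,T^{2/3})$, no momentum, and sketches of size
$\Theta(\log(dT/\delta)/\tau^2)$, the theorem asserts that, with probability
$1-2\delta$, the quantity $\min_{t\le T}\E\norm{\nabla f(w^t)}^2$ is at most
\begin{equation}\label{eq:printed}
 \frac{G\sqrt L\,F+2(2-\tau)}{T^{1/3}}+\frac{G\sqrt L}{T^{2/3}}
 +\frac{2I^2}{T^{4/3}}.
\end{equation}
The original calculation turns an $L^2$ into $L$ and loses a factor of $2$ on
dividing by $\eta/2$. With these restored, it gives
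\begin{equation}\label{eq:restored}
 \frac{2G\sqrt L\,F+2L(2-\tau)}{T^{1/3}}+\frac{G\sqrt L}{T^{2/3}}
 +\frac{2LI^2}{T^{4/3}}.
\end{equation}

In this paper we give a shorter proof of a stronger bound. Since the noise has
mean zero, the signal is already an unbiased stochastic gradient, and it remains
one when mean-zero sketching error is added. We compare \fetch{} with the
sequence that applies this stochastic gradient immediately. The two differ only
by signal that has not yet been recovered, which comes from the last $O(I)$
rounds. No error accumulates over time.

The printed statement is false if read literally, so we set out what we prove in
three points. First, \textbf{noise means the part of the gradient that is not
heavy}, centered given the past. This is how the original proof uses the
assumption, and with the literal wording the algorithm need not converge
(Section~\ref{sec:ex1}). Second, \textbf{we prove \eqref{eq:restored} for all
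$T$, and \eqref{eq:printed} for all $T\ge((I-1)G\sqrt L)^3$}. For shorter runs
\eqref{eq:printed} can fail (Section~\ref{sec:ex2}). Third, \textbf{the original
proof treats the sketch as an ideal decoder}, which returns exactly the heavy
hitters with centered errors. Our convergence proof covers that decoder with no
further hypothesis. To obtain a guarantee without this idealization, we also
build a decoder from Count Sketches. It refreshes its hash functions and needs
the noise to stay below the threshold $\tau/2$. We do not claim that a sketch
with fixed hash functions has the ideal properties.

\section{Related Work}

Two lines of work bear on our proof: the analysis of SGD through virtual
sequences, and the use of sketches in optimization. We know of no proof of the
sliding window theorem other than the original one.

\subsection{Virtual Sequences}

Comparing an algorithm with an auxiliary SGD-like sequence is the perturbed
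iterate method of \citet{mania}, applied to error feedback by \citet{stich18}
and \citet{karimireddy}. \citet{stich19} and \citet{nadiradze} treat delay and
compression in common frameworks, and \citet{mishchenko} bound the distance to
the virtual sequence by counting outstanding gradients. Our
Lemma~\ref{lem:descent} is the standard descent estimate of this literature,
with a stopping time added.

Our contribution is the choice of sequence. \citet{rothchild} use one that
applies the \emph{whole} gradient. Its distance from the iterates contains all
the noise ever discarded and every estimation error. They represent these terms
by independent symmetric variables, compute the second moment of the resulting
martingale for $I=1$, and then extend the calculation to general $I$. The bound
on the distance grows like $\eta G\sqrt t$, which is the source of the exponent
$1/3$. None of these steps is needed below.

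\subsection{Optimization with Sketching}

\citet{ivkin} combine the Count Sketch of \citet{charikar} with error feedback,
but use a second round of communication. \citet{haddadpour} use unbiased
sketch-based compressors, whose variance depends on the dimension.
\citet{shrivastava} obtain dimension-free bounds from assumptions on the
Hessian. These results concern other algorithms and hypotheses.

Gradients depend on earlier outputs of the sketch, and guarantees for fixed
inputs can fail on such adaptive inputs \citep{hardt,cohen22,cohen26}. Our
decoder retires each hash function before it affects the model, a form of the
sketch switching of \citet{beneliezer}. Estimating values with a second,
independent sketch is a familiar device in sparse recovery; see \citet{price}.

\section{\fetch{}}

\subsection{Federated Learning Setup}

Let $f:\R^d\to\R$ be the average of the client risks, whose data distributions
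may be unrelated. We assume that $\nabla f$ is $L$-Lipschitz and that
$F=f(w^1)-\inf f$ is finite, where $w^1$ is the fixed initial model. Convexity
is not assumed.

Let $\cF_t$ be the history of samples and decoder outputs before round $t$; it
determines the model $w^t$. In round $t$, clients and minibatches are sampled
with fresh randomness, and $g^t$ is the average of the client gradients. Clients
are sampled uniformly and their stochastic gradients have norm at most $G$, so
\[
 \E[g^t\mid\cF_t]=\nabla f(w^t),\qquad \norm{g^t}\le G,\qquad
 \norm{\nabla f(w^t)}\le G.
\]
Averaging the clients' linear sketches gives the sketch of $g^t$.

\subsection{Algorithm}

A \emph{window} is an interval of at most $I$ rounds,\footnote{Definition~1 of
\citet{rothchild} allows $I+1$ rounds, while their algorithm and proof use $I$.
We follow the latter. We let the run continue past round $T$, so that all
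windows are defined.} and its \emph{sum} is the sum of its gradients. An
\emph{entry} is a pair $(s,j)$, with value $g^s_j$. It is \emph{$\tau$-heavy} if
some window containing $s$ has a sum $y$ with $|y_j|>\tau\norm y$.

In round $t$ the aggregator uses its sketches to \emph{release} some entries
$(s,j)$ with $s\le t$, never the same entry twice. Let $a^t\in\R^d$ be the total
of their true values, each in its own coordinate. The aggregator has only an
estimate $a^t+z^t$ of this vector, and updates
\begin{equation}\label{eq:update}
 w^{t+1}=w^t-\eta\,(a^t+z^t).
\end{equation}

\begin{definition}\label{def:decoder}
Let $0<\tau'\le\tau<1$. The aggregator is a \emph{$(\tau,\tau')$-decoder with
delay $D$} if the following hold.
\begin{enumerate}
\item \textbf{[Recovery]} With probability at least $1-\delta$, every
$\tau$-heavy entry $(s,j)$ with $s+D\le T$ is released by round $s+D$, and every
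entry released by round $T$ is $\tau'$-heavy.
\item \textbf{[Estimation]} The error $z^t$ has mean zero given $\cF_t$ and the
sample of round $t$, and $\E\norm{z^t}^2\le G^2$.
\end{enumerate}
\end{definition}

Appendix~B.2 of \citet{rothchild} attributes these properties to the sliding
window Count Sketch, with $\tau'=\tau$, $D=I-1$ and the smaller variance
$(1-\tau)G^2$.

\section{Theory}

Section~\ref{sec:sliding} states the main result. Section~\ref{sec:contraction}
records what the same descent lemma gives in the other scenario of
\citet{rothchild}.

\subsection{Sliding Window Heavy Hitters}\label{sec:sliding}

\begin{assumption}\label{ass:sliding}
Each gradient splits as $g^t=g^t_S+g^t_N$. The two parts have disjoint supports
and are determined by $\cF_t$ and the sample of round $t$.
\begin{enumerate}
\item \textbf{[Signal]} With probability at least $1-\delta$, for all $t\le T$,
the entry $(t,j)$ is $\tau$-heavy whenever $(g^t_S)_j\ne0$, and is not
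$\tau'$-heavy whenever $(g^t_N)_j\ne0$.
\item \textbf{[Noise]} $\E[g^t_N\mid\cF_t]=0$.
\end{enumerate}
\end{assumption}

For $\tau'=\tau$ this is the sliding heavy assumption as the original proof uses
it, without its symmetry, independence and normalized moment conditions. To give
a precise meaning to an expectation bound that holds on an event $\cE$, put
\[
 \Phi(\cE)=\min_{1\le t\le T}\E\bigl[\one_{\cE}\norm{\nabla f(w^t)}^2\bigr].
\]

\begin{theorem}[Sliding windows]\label{thm:main}
Run \fetch{} with step size $\eta>0$ and a $(\tau,\tau')$-decoder of delay
$D\le\frac43(I-1)$, and suppose that Assumption~\ref{ass:sliding} holds.
\begin{enumerate}
\item There is an event $\cE$ of probability at least $1-2\delta$ such that
\begin{equation}\label{eq:main}
 \Phi(\cE)\le\min\Bigl\{\frac{F}{\eta T}+(1+D)L\eta G^2,\ \
 \frac{2F}{\eta T}+2L\eta G^2+(L\eta DG)^2\Bigr\}.
\end{equation}
For $\eta=1/(G\sqrt L\,T^{2/3})$, the quantity $\Phi(\cE)$ is at most
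\eqref{eq:restored} for every $T$, and at most \eqref{eq:printed} for every
$T\ge((I-1)G\sqrt L)^3$.
\item For $\tau'=\tau/2$, such a decoder can be built from Count Sketches, with
stateless clients that upload $O((\log(dT/\delta)+I^2)/\tau^2)$ numbers per
round.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item For a run with $\eta=\sqrt{F/(LG^2T)}$, the second bound in
\eqref{eq:main} is $4G\sqrt{LF/T}+LFD^2/T$. This is the $O(T^{-1/2})$ rate of
uncompressed SGD, and the window length affects only the lower order term.
\item Conditioning on $\cE$ multiplies the bounds by at most $1/(1-2\delta)$.
Removing $\one_\cE$ altogether adds at most $2\delta G^2$.
\item For constant $I$, the regime of \citet{rothchild}, the upload is their
$O(\log(dT/\delta)/\tau^2)$. This size can also be kept uniformly in $I$, and
then \eqref{eq:printed} holds for $T\ge((I^2-1)G\sqrt L)^3$
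(Appendix~\ref{app:sketch}).
\end{enumerate}

\subsection{Contraction}\label{sec:contraction}

With momentum $\rho\in[0,1)$ and a single error sketch, \fetch{} extracts an
update $\Delta^t$ from the sketch of $q^t$, where $u^0=e^1=0$ and
\[
 u^t=\rho u^{t-1}+g^t,\quad q^t=\eta u^t+e^t,\quad e^{t+1}=q^t-\Delta^t,\quad
 w^{t+1}=w^t-\Delta^t.
\]

\begin{proposition}[Contraction]\label{prop:contraction}
Let $\eta=(1-\rho)/(2L\sqrt T)$, and let $\cE$ be the event that
$\norm{e^{t+1}}^2\le(1-\tau)\norm{q^t}^2$ for all $t\le T$. Then
\[
 \Phi(\cE)\le\frac{4LF+G^2/2}{\sqrt T}+\frac{2G^2}{\tau^2T}
 +\frac{\rho^2G^2}{2(1-\rho)^2T}.
\]
\end{proposition}

This is at most the bound in Theorem~1 of \citet{rothchild} once
$\sqrt T\ge\rho^2/(1-\rho)^2$. We make no claim about the probability of this
contraction event.

\section{Counterexamples}

Both examples are two-dimensional. There, a Count Sketch decodes every vector
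exactly as soon as most of its rows put the two coordinates in different
buckets. We may therefore take the sketch to be exact.

\subsection{Noise on Heavy Coordinates}\label{sec:ex1}

The printed assumption asks that the signal be supported on heavy coordinates,
and that the noise be symmetric with $\E[\norm{g_N}^2/\norm g^2]\le\beta$. It
lets the noise overlap the heavy coordinates, and this can prevent convergence.

Let $f(x,y)=\sin y$, the average of the four losses $\pm4x+2\sin y$ and $\pm4y$.
Sample one loss per round, starting at the origin, with $I=1$, $\tau=1/2$, $L=1$
and $G^2=20$. Split the gradients into signal plus noise as
\[
 (\pm4,\,2\cos y)=(\pm4,\,0)+(0,\,2\cos y),\qquad
 (0,\,\pm4)=(0,\,\pm4+2\cos y)+(0,\,-2\cos y).
\]
The printed assumption holds surely, with $\beta=1/4$. In each case the only
heavy coordinate is the one equal to $\pm4$. Hence $y^t$ is a martingale with
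increments of variance $8\eta^2$, and for $\eta=1/(G\sqrt L\,T^{2/3})$ and all
$t\le T$,
\[
 \E\norm{\nabla f(w^t)}^2=\E\cos^2y^t\ge1-8\eta^2T=1-\tfrac25T^{-1/3}.
\]
Both \eqref{eq:printed} and \eqref{eq:restored} tend to zero.

\subsection{The Printed Constants on Short Runs}\label{sec:ex2}

Let $\varphi(u)=0$ for $u\le-1$ and $\varphi'(u)=\min\{u+1,1\}$ for $u\ge-1$.
Take exact gradients, with no noise, of
\[
 f(x,y)=c\,\bigl(16\varphi(u)+9\varphi(v)\bigr),\qquad u=\mu x/4,\quad v=\mu y/3.
\]
Then $L=c\mu^2$ and $G=5c\mu$. Set $T=100$, $I=101$, $\tau=\tau'=3/5$ and
$c=4T^{-4/3}$, so that the prescribed step size has $L\eta=1/10$ for every
$\mu>0$. Start at $(u,v)=(9.9,0)$, and release each entry as soon as a window
shows it to be heavy.

For $t\le100$ the gradient is $c\mu(4,3)$. Only its first coordinate is heavy,
and $u$ falls by $1/10$ per round. In round $101$ the gradient is $c\mu(3.6,3)$,
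so the window $[1,101]$ makes all second entries so far heavy. Their release
sends $v$ below $-1$, and the second coordinate of the gradient vanishes from
then on. Every nonzero entry is thus heavy, and Assumption~\ref{ass:sliding}
holds surely.

Now $\norm{\nabla f(w^t)}^2=25c^2\mu^2$ for all $t\le T$, and $F=170.9c$. The
bound \eqref{eq:printed} equals $F/(\eta T)+L\eta G^2=19.59c^2\mu^2$ plus terms
independent of $\mu$. It fails for large $\mu$, so Theorem~\ref{thm:main} cannot
assert it for all $T$.

\section{Discussion}

Under the sliding heavy assumption, discarding noise costs nothing, and waiting
for the signal costs only a delay. The exponent $1/3$ came from comparing
\fetch{} with a sequence that keeps the noise. We leave open whether the version
used in practice, with one error sketch and one set of hash functions, has a
comparable guarantee.

\appendix
\bigskip\noindent
Appendix~\ref{app:theory} contains the whole convergence proof.
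Appendix~\ref{app:sketch} constructs the decoder.

\section{Theoretical Properties}\label{app:theory}

\begin{lemma}\label{lem:descent}
Let $x^1=w^1$ and $x^{t+1}=x^t-\gamma v^t$, where $\gamma>0$, $v^t$ is
$\cF_{t+1}$-measurable, $\E[v^t\mid\cF_t]=\nabla f(w^t)$ and
$\E\norm{v^t}^2\le V^2$. Suppose that on an event $\cE$ we have
$\norm{w^t-x^t}\le R$ for all $t\le T$. Then, with
$A=F/(\gamma T)+L\gamma V^2/2$,
\[
 \Phi(\cE)\le\min\{A+LRG,\ 2A+L^2R^2\}.
\]
\end{lemma}

\begin{proof}
Let $\chi_t$ indicate that $\norm{w^s-x^s}\le R$ for all $s\le t$. It is
$\cF_t$-measurable, non-increasing in $t$, and at least $\one_\cE$. By
smoothness,
\[
 \gamma\ip{\nabla f(x^t)}{v^t}\le f(x^t)-f(x^{t+1})
 +\tfrac12L\gamma^2\norm{v^t}^2.
\]
Multiply by $\chi_t$ and sum over $t\le T$. The values of $f$ telescope to at
most $F$, so taking expectations gives
\[
 \frac1T\sum_{t=1}^T\E\bigl[\chi_t\ip{\nabla f(x^t)}{\nabla f(w^t)}\bigr]\le A.
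\]
Write $m=\norm{\nabla f(w^t)}\le G$. When $\chi_t=1$, the inner product is at
least $m^2-LRm$. This is at least $m^2-LRG$, and also at least
$(m^2-L^2R^2)/2$. The two bounds follow.
\end{proof}

\subsection{Sliding Window Heavy Hitters}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $\cE$ be the intersection of the events in [Signal] and [Recovery]. It has
probability at least $1-2\delta$. Take $\gamma=\eta$ and
\[
 v^t=g^t_S+z^t.
\]
By [Noise] and [Estimation], $\E[v^t\mid\cF_t]=\nabla f(w^t)$ and
$\E\norm{v^t}^2=\E\norm{g^t_S}^2+\E\norm{z^t}^2\le2G^2$. The errors $z^t$ cancel
against those in \eqref{eq:update}, leaving
\[
 w^t-x^t=\eta\sum_{s<t}(g^s_S-a^s).
\]
On $\cE$ no noise is released, so the sum consists of the signal entries not
released before round $t$. These lie in rounds $t-D,\dots,t-1$, and each such
round contributes a vector of norm at most $G$. Hence
$\norm{w^t-x^t}\le\eta DG$, and Lemma~\ref{lem:descent} gives \eqref{eq:main}.

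It remains to substitute $\eta=1/(G\sqrt L\,T^{2/3})$, for which
\[
 \frac F{\eta T}=\frac{G\sqrt L\,F}{T^{1/3}},\qquad
 L\eta G^2=\frac{G\sqrt L}{T^{2/3}},\qquad
 (L\eta DG)^2\le\frac{2LI^2}{T^{4/3}}.
\]
If $T\ge((I-1)G\sqrt L)^3$, then $DL\eta G^2\le2/T^{1/3}$, so the first bound in
\eqref{eq:main} is at most \eqref{eq:printed}. If $L\eta T\ge1/2$, then
$L\eta G^2\le2L/T^{1/3}$, so the second is at most \eqref{eq:restored}. If
$L\eta T<1/2$, then \eqref{eq:restored} holds already at $t=1$, since smoothness
gives $\norm{\nabla f(w^1)}^2\le2LF\le F/(\eta T)$.
\end{proof}

\subsection{Contraction}

\begin{proof}[Proof of Proposition~\ref{prop:contraction}]
Let $\gamma=\eta/(1-\rho)$ and, as in \citet{rothchild},
$x^t=w^t-e^t-\gamma\rho u^{t-1}$. Then
$x^{t+1}-x^t=-\eta u^t-\gamma\rho(u^t-u^{t-1})=-\gamma g^t$. We have
$\norm{u^t}\le G/(1-\rho)$, so on $\cE$,
$\norm{e^{t+1}}\le(1-\tau/2)(\norm{e^t}+\gamma G)$. By induction
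$\norm{e^t}\le2\gamma G/\tau$. Apply the second bound of
Lemma~\ref{lem:descent} with $V=G$ and $R=\gamma G(2/\tau+\rho/(1-\rho))$, and
use $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\section{Count Sketch}\label{app:sketch}

We recall the standard estimates of \citet{alon} and \citet{charikar}. A
\emph{row} of width $b$ is the linear map $(Sy)_i=\sum_{j:h(j)=i}\sigma_jy_j$,
where the buckets $h(j)\in[b]$ and signs $\sigma_j$ are independent and uniform.
It estimates $y_j$ by $\hat y_j=\sigma_j(Sy)_{h(j)}$. For fixed $y$,
\[
 \hat y_j-y_j=\sum_{k\ne j}\sigma_j\sigma_k\one_{h(j)=h(k)}\,y_k,\qquad
 \norm{Sy}^2-\norm y^2=2\sum_{j<k}\sigma_j\sigma_k\one_{h(j)=h(k)}\,y_jy_k.
\]
In each sum the terms are centered and uncorrelated, so the variances are at
most $\norm y^2/b$ and $2\norm y^4/b$.

Say that the row \emph{votes} for $j$ if $|\hat y_j|>\frac34\tau\norm{Sy}$, and
take $b=\lceil384/\tau^2\rceil$. By Chebyshev's inequality, except with
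probability $64/(\tau^2b)+32/b\le1/4$, we have $|\hat y_j-y_j|\le\tau\norm y/8$
and $|\norm{Sy}^2-\norm y^2|\le\norm y^2/4$. Then
$\frac56\norm y\le\norm{Sy}\le\frac76\norm y$, so the row votes for $j$ if
$|y_j|>\tau\norm y$, and does not if $|y_j|\le\tau\norm y/2$. A \emph{detector}
takes the majority vote of $r=\lceil8\ln(dT^3/\delta)\rceil$ independent rows.
By Hoeffding's inequality, it errs on a fixed pair $(y,j)$ with probability at
most $e^{-r/8}\le\delta/(dT^3)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $\ell=\lceil I/3\rceil$, $D=I+\ell-2\le\frac43(I-1)$ and
$K=\lceil4I^2/\tau^2\rceil$. Cut the rounds into blocks of length $\ell$. Give
each block its own detector and each round its own \emph{value row} of width
$K$, all independent. The aggregator supplies these hash functions to the
clients.

In round $t$, clients apply the value row of that round and the detectors of the
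blocks that meet $[t-I+1,t+I-1]$. There are at most seven such blocks, so the
upload is at most $7rb+K$ numbers, as claimed.

In round $s+D$, the aggregator uses linearity to evaluate the detector of the
block of $s$ on the sum of every window containing $s$. Let $J_s$ be the set of
coordinates accepted at least once, replaced by $\emptyset$ if it has more than
$K$ elements. The aggregator releases the entries $(s,j)$ with $j\in J_s$,
estimating them from the value row of round $s$.

\paragraph{Recovery.}
If a block starts at round $p$, all windows that meet it end by round $p+D$. Its
detector first affects the model $w^{p+D+1}$, so it is independent of the sums
of these windows. There are at most $dT^3$ tests by round $T$, so with
probability at least $1-\delta$ none errs. Then all $\tau$-heavy entries are
accepted, and only $\tau/2$-heavy ones are. At most $I^2$ windows contain $s$,
and each contributes at most $4/\tau^2$ coordinates, so $J_s$ is not replaced by
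$\emptyset$.

\paragraph{Estimation.}
We have $z^t=0$ for $t\le D$. The value row of round $s$ is first read in round
$t=s+D$, so it is independent of $\cF_t$, the sample of round $t$ and $J_s$,
taken together. Given these, $z^t$ has mean zero and second moment at most
$|J_s|\norm{g^s}^2/K\le G^2$.
\end{proof}

Finally, narrowing the value rows to width $\lceil K/I^2\rceil$ makes the upload
$O(\log(dT/\delta)/\tau^2)$ for all $I$, and gives $\E\norm{z^t}^2\le I^2G^2$.
Lemma~\ref{lem:descent} then applies with $V^2=(1+I^2)G^2$. In the first bound
of \eqref{eq:main} this replaces $D$ by $D+(I^2-1)/2\le2(I^2-1)$, which proves
Remark~3.

\end{document}
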